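\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{\bf Delay Compensation with Finitely Many Integrators and Delay Lines for Regular Linear Systems with Growing Spectral Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The predictor that compensates an input delay for a regular linear system runs a copy of the plant. We determine when it can be replaced by finitely many integrators and constant delay lines. The plants have finitely many inputs and outputs and a Riesz basis of modes. Their eigenvalues are simple, lie in a vertical strip and satisfy a growing gap condition, and their modal gains are bounded above and below. The best growth rate over all such controllers, including time-varying and globally Lipschitz nonlinear ones, is shown to be a Chebyshev constant of the poles and residues. Linear periodic controllers approach it. If the residues have finitely many cluster points, the rate is the same for all positive delays. If also the poles approach the imaginary axis, exponential stabilization is possible exactly when no class of frequencies with a common limiting residue is dense in the Bohr compactification of $\R$. For example, a two-span Euler--Bernoulli beam can be stabilized at any rate under any known delay if its spans are equal, and under no positive delay if their ratio is two. Two further results, a static compensator for conservative systems and a criterion for decentralized control of waves on closed manifolds, need no gap condition.
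\end{abstract}

\section{Introduction}

Predictor feedback is the standard remedy for a known input delay \cite{Artstein,Krstic}. For wave and beam equations with output delay it was combined with an observer in \cite{GXH,GY}. Feng \cite{Feng} treated regular linear systems by solving a Sylvester equation. For the plant
\begin{equation}\label{plant}
\dot z(t)=Az(t)+Bu(t-\tau),\qquad y(t)=C_\Lambda z(t),\qquad \tau>0,
\end{equation}
his feedback is $u(t)=K_\Lambda e^{A\tau}z(t)+K_\Lambda\int_0^\tau e^{Ax}Bu(t-x)\,dx$. It contains the whole semigroup, and so does his observer. In his benchmark it is evaluated by an infinite series, or by solving two auxiliary wave equations at every instant.

Sometimes much less is needed. If there are only finitely many unstable modes, a finite model of the plant is enough \cite{KKT,PT}. For conservative plants with infinitely many modes, compact feedback cannot give uniform decay \cite{Gibson}, and the usual dampers are destabilized by small delays \cite{Datko,LRW,NP}. Yet a vibrating string is stabilized by a single delayed measurement when the delay is suitably related to the travel time \cite{GT,WGK}. See \cite{FAB} for a recent use of delay in the same spirit. These results leave open a basic question: for which plants can the delay be compensated with finitely many integrators and delay lines, and at what cost in decay rate?

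We call such controllers \emph{finite}. They may be time-varying and nonlinear, provided that they are globally Lipschitz and their delays are constant. We answer the question for the regular systems with growing spectral gaps defined by (H1)--(H2) below, a class that contains beam and dispersive equations.
\begin{itemize}
\item The best growth rate $\omega^*(\tau)$ of a finite controller equals a Chebyshev constant $\kappa_\tau$ of the poles and residues (Theorems \ref{upper} and \ref{lower}).
\item If the residues have finitely many cluster points, $\omega^*(\tau)$ is the same for all $\tau>0$. If also the poles approach the imaginary axis, its sign is decided by Bohr density of the frequencies (Theorem \ref{bohr}).
\item If the poles lie asymptotically on finitely many polynomial branches on the imaginary axis, with convergent residues, then $\omega^*(\tau)$ is $-\infty$ or $0$. It is $-\infty$ exactly when the nonconstant coefficients of each polynomial are commensurable (Corollary \ref{poly}).
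\end{itemize}
In particular, there are beams that $u=-y$ stabilizes when $\tau=0$, and that no finite controller stabilizes exponentially for any $\tau>0$. We know of no earlier exact criterion of this kind, and of no earlier impossibility result covering all these controllers.

The gap condition excludes wave equations, so we add two results without it. An exactly observable conservative collocated regular system whose frequencies are not Bohr dense is stabilized, under any known delay, by static feedback with finitely many point delays (Theorem \ref{static}). For the wave equation on a closed manifold under geometric control, a linear decentralized controller depending norm-continuously on the point can compensate a positive delay if and only if all geodesics are closed (Theorem \ref{wave}). All our compensators use the exact value of $\tau$. No robustness to delay mismatch is claimed.

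The main idea is that, up to a compact operator, a linear finite controller multiplies the $n$th mode by
\begin{equation}\label{mult}
1+\sum_\alpha\beta_\alpha\,\mu_\alpha(r_n)\,e^{-\lambda_ns_\alpha},\qquad s_\alpha\ge\tau\deg\mu_\alpha>0,
\end{equation}
where $\lambda_n$ is the eigenvalue, $r_n$ is the residue and the $\mu_\alpha$ are monomials. The delay prevents the controller from changing the constant term. Conversely, every such multiplier with real coefficients can be realized. Nonlinear controllers are reduced to linear ones by averaging the Jacobian of the closed loop over a ball spanned by many high modes.

Several ingredients are classical. The constant $\kappa_\tau$ is modelled on Halmos's capacity of an operator \cite{Halmos}, and the exponential sums are generalized analytic functions in the sense of \cite{AS}. Periodic switching of gains is used in act-and-wait control \cite{Insperger}. Theorem \ref{static} is an infinite-dimensional relative of low-gain design \cite{LF}. The commensurability condition is familiar from dispersive revivals \cite{Olver}. Theorem \ref{wave} uses wave packets in the manner of \cite{Ralston} and the spectral clustering of \cite{CdV,DG}.

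Section \ref{back} fixes the plants and the controllers. Section \ref{syl} computes the effect of a delayed measurement from a Sylvester equation, and Section \ref{design} constructs the compensator. Section \ref{low} proves that it is optimal, and Section \ref{cap} evaluates the optimal rate. Section \ref{stat} treats static feedback, and Section \ref{app} contains the applications. The Appendix proves a preliminary lemma.

\section{Background on the plants and the controllers}\label{back}

We refer to \cite{TW,Weiss} for regular linear systems and the extension $C_\Lambda$. In Sections \ref{back}--\ref{cap}, $Z$ is a real Hilbert space and the input and output spaces $U,Y$ are real Euclidean spaces. We complexify them when needed.

Suppose that $A$ is diagonal in a Riesz basis $(\varphi_n)_{n\ge1}$. With $v(t)=u(t-\tau)$, the plant reads
\[
\dot z_n=\lambda_nz_n+b_nv,\qquad y=\sum_nc_nz_n,\qquad \lambda_n=\sigma_n+i\nu_n,
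\]
where $b_n$ is a row and $c_n$ is a column. Put $r_n=c_nb_n$ and assume:
\begin{itemize}
\item[(H1)] The $\lambda_n$ are distinct, $\sup_n|\sigma_n|<\infty$, and the numbers $\delta_n=\sum_{m\ne n}|\lambda_n-\lambda_m|^{-1}$ are finite and tend to $0$.
\item[(H2)] $|b_n|$ and $|c_n|$ are bounded above and bounded away from $0$.
\end{itemize}
Condition (H1) implies that $|\nu_n|\to\infty$ and that the gaps between the frequencies tend to infinity. Since the plant is real, we may assume that conjugation permutes the $\varphi_n$. It then permutes the pairs $(r_n,\lambda_n)$. We use the equivalent norm $\|z\|^2=\sum|z_n|^2$.

On a time interval $(0,T)$ we write
\[
\Psi_Tz=\sum_nc_nz_ne^{\lambda_nt},\qquad \Phi_Tv=\int_0^Te^{A(T-t)}Bv(t)\,dt,\qquad (Vf)(t)=\int_0^tf.
\]
The input-output map $v\mapsto y$ is $\F$, and $S_h$ is the right shift by $h$, filled with zeros. The following facts are of Ingham--Haraux type \cite{Haraux} and are proved in the Appendix.

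\begin{lemma}\label{basic}
Assume {\rm(H1)--(H2)}, and let $G(s)=\sum_nr_n/(s-\lambda_n)$.

(i) If $\lambda_n$ is an eigenvalue nearest to $s$, then $|G(s)-r_n/(s-\lambda_n)|\le C\delta_n$. Moreover $G(s)\to0$ as the distance from $s$ to the spectrum tends to infinity.

(ii) A matrix with zero diagonal and entries $O(|\lambda_n-\lambda_m|^{-1})$ is compact on $\ell^2$.

(iii) For any bounded sequence of vectors $g_n$, $\|\sum g_nz_ne^{\lambda_nt}\|_{L^2(0,T)}\le C_T\sup|g_n|\,\|z\|$. The system is regular with transfer function $G$.

(iv) For every $T>0$, $\Psi_T$ has a bounded left inverse and $\Phi_T$ has a bounded right inverse.
\end{lemma}

\begin{definition}
A \emph{finite controller} is a system
\begin{equation}\label{ctrl}
\begin{gathered}
\dot w(t)=f(t,X(t)),\qquad q(t)=g(t,X(t)),\\
X(t)=\big(y(t),w(t),q(t-h_1),\dots,q(t-h_J)\big),
\end{gathered}
\end{equation}
where $w$ and $q$ are real finite-dimensional vectors, $u$ is a block of components of $q$, and $h_j>0$. The maps $f,g$ are measurable in $t$ and vanish at $X=0$. They are globally Lipschitz in $X$, uniformly on bounded time intervals. The controller \emph{starts at rest} if $w(0)=0$ and $q=0$ for $t<0$.
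\end{definition}

This class contains the linear retarded and neutral equations with point delays, as well as saturations and periodic gains. The closed loop is well posed by a contraction argument, recalled in Section \ref{low}. Its state $\mathbf z(t)$ consists of $z(t)$, $w(t)$ and the restriction of $q$ to $(t-H,t)$, taken in $L^2$, where $H=\max\{\tau,h_1,\dots,h_J\}$.

\begin{definition}
The \emph{optimal rate} $\omega^*(\tau)$ is the infimum of the real $\omega$ with the following property. For some finite controller started at rest and some $M,R>0$,
\[
\|z(t)\|\le Me^{\omega t}\|z(0)\|\qquad\text{for all }t\ge0\text{ and }\|z(0)\|\le R.
\]
\end{definition}

\begin{definition}
Let $\mathcal P_T$ be the set of finite sums
\[
P(r,\lambda)=1+\sum_\alpha\beta_\alpha\,\mu_\alpha(r)\,e^{-\lambda s_\alpha},\qquad\beta_\alpha\in\mathbb C,
\]
where $\mu_\alpha$ is a monomial of degree $k_\alpha\ge1$ in the entries of the matrix $r$, and $k_\alpha\tau\le s_\alpha\le T$. Set
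\begin{equation}\label{kappa}
d_T=\inf_{P\in\mathcal P_T}\limsup_{n\to\infty}\big|e^{\lambda_nT}P(r_n,\lambda_n)\big|,\qquad
\kappa_\tau=\inf_{T>0}\frac{\log d_T}{T}\in[-\infty,\infty).
\end{equation}
\end{definition}

By conjugation symmetry, replacing each $\beta_\alpha$ by its real part does not increase the upper limit. So real coefficients suffice in \eqref{kappa}.

\section{Sylvester equation associated with a delayed measurement}\label{syl}

For a real matrix $D:Y\to U$, let $R_D$ be the diagonal operator with entries $b_nDc_n=\tr(Dr_n)$. We write $\equiv$ for equality modulo compact operators.

\begin{lemma}\label{modcpt}
For every piecewise continuous scalar function $f$ on $[0,T]$,
\[
\F fD\Psi_T\equiv(Vf)\Psi_TR_D,\qquad \Phi_TfD\Psi_T\equiv(Vf)(T)\,e^{AT}R_D .
\]
\end{lemma}

\begin{proof}
Put $\Gamma_{nn}=0$ and $\Gamma_{mn}=b_mDc_n/(\lambda_n-\lambda_m)$ for $m\ne n$. This matrix solves the Sylvester equation $\Gamma A-A\Gamma=BDC-R_D$ entry by entry, and it is compact by Lemma \ref{basic}(ii).

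First take $f=1$ and a finitely supported $z$. Integrating each coordinate shows that the input $D\Psi_Tz$ drives the zero state to
\[
te^{At}R_Dz+\Gamma e^{At}z-e^{At}\Gamma z
\]
at time $t$. The corresponding output is
\[
t\,\Psi_TR_Dz+\sum_ng_nz_ne^{\lambda_nt}-\Psi_T\Gamma z,\qquad g_n=\sum_mc_m\Gamma_{mn}=O(\delta_n).
\]
The middle term is compact in $z$, by Lemma \ref{basic}(iii) and $\delta_n\to0$. This proves both relations for $f=1$.

Time invariance gives them for indicators of intervals $[t_0,T]$, and hence for step functions. Both sides are continuous in operator norm with respect to $\sup|f|$, so the general case follows.
\end{proof}

\begin{lemma}\label{scalar}
Close the loop on $(0,T)$ by the finite sum
\begin{equation}\label{taps}
v=\sum_jS_{\ell_j}(f_jD_jy),\qquad \ell_j\ge\tau,
\end{equation}
with piecewise continuous scalar $f_j$. Then the map $z(0)\mapsto z(T)$ is $\equiv\diag(e^{\lambda_nT}x_n(T))$, where $x_n$ solves the scalar equation
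\begin{equation}\label{ideal}
\dot x_n=\sum_j\tr(D_jr_n)\,e^{-\lambda_n\ell_j}\,S_{\ell_j}(f_jx_n),\qquad x_n(0)=1 .
\end{equation}
\end{lemma}

\begin{proof}
Solve $y=\Psi_Tz(0)+\F v$ by iteration. The series is finite because $\ell_j\ge\tau$. Let $\Delta$ be bounded and diagonal, and let $f$ be piecewise continuous. The $j$th term of \eqref{taps} maps $f\Psi_T\Delta$ to $S_{\ell_j}(f_jf)\,D_j\Psi_Te^{-A\ell_j}\Delta$. By Lemma \ref{modcpt}, $\F$ maps this to
\[
\big(VS_{\ell_j}(f_jf)\big)\,\Psi_TR_{D_j}e^{-A\ell_j}\Delta
\]
modulo compact operators. This is one step of the Picard iteration for \eqref{ideal}. The second relation of Lemma \ref{modcpt} then gives the final state.
\end{proof}

\section{Finite delay compensator design}\label{design}

\begin{theorem}\label{upper}
Assume {\rm(H1)--(H2)}, and let $\tau>0$ and $\omega>\kappa_\tau$. There is a linear periodic finite controller with bounded coefficients such that, for some $M$ and all closed-loop initial states,
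\[
\|\mathbf z(t)\|\le Me^{\omega(t-t_0)}\|\mathbf z(t_0)\|,\qquad t\ge t_0\ge0 .
\]
\end{theorem}

\begin{proof}
Choose $T$ and $P\in\mathcal P_T$ with real coefficients such that
\[
\limsup|e^{\lambda_nT}P(r_n,\lambda_n)|<e^{\omega T}.
\]
Replacing $(P,T)$ by $(P^N,NT)$, we may assume $T\ge\tau$. Take $\eta\in(0,\tau)$ so small that the same inequality holds with $\Pi=T+2\eta$ in place of $T$. The number $\Pi$ will be the period.

\emph{Step 1: realization of $P$.} For each term $\alpha$ of $P$, put $\ell_\alpha=s_\alpha/k_\alpha\ge\tau$. Choose $t_\alpha\in(0,\eta)$ so that all the numbers $t_\alpha+i\ell_\alpha$, $0\le i\le k_\alpha$, are distinct. For small $\eta'>0$, the intervals
\[
I_{\alpha,i}=t_\alpha+i\ell_\alpha+[0,\eta']
\]
are pairwise disjoint and lie in $[0,T+\eta]$, and $I_{\alpha,0}\subset[0,\eta]$.

Fix $\alpha$, and write $k=k_\alpha$ and $\mu_\alpha(r)=\prod_{i=1}^k\tr(D_ir)$ with matrix units $D_i$. Consider the auxiliary system
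\[
X_0'=0,\qquad X_i'=\phi_i(\theta)X_{i-1}\quad(1\le i\le k),\qquad0\le\theta\le\eta' .
\]
On a subinterval where only $\phi_i$ is nonzero, its transition matrix is $I+cE_{i,i-1}$, and $c$ can be any real number. These matrices generate the lower unitriangular group. Hence there are real step functions $\phi_i$ whose transition matrix over $[0,\eta']$ is $I+\beta_\alpha E_{k,0}$.

For each $i$, include in \eqref{taps} a term with delay $\ell_\alpha$, matrix $D_i$, and gain $\phi_i$ translated to $I_{\alpha,i-1}$. Do this for every $\alpha$.

Since the intervals are disjoint, the functions $X_i(\theta)=x_n(t_\alpha+i\ell_\alpha+\theta)$ obtained from \eqref{ideal} satisfy
\[
X_0'=0,\qquad X_i'=g_i\phi_iX_{i-1},\qquad g_i=\tr(D_ir_n)e^{-\lambda_n\ell_\alpha}.
\]
The factors $g_i$ multiply the $(j,i)$ entry of the transition matrix by $g_{i+1}\cdots g_j$. Thus $x_n$ has no net change across $I_{\alpha,i}$ for $i<k$. Across $I_{\alpha,k}$ it changes by
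\[
\beta_\alpha g_1\cdots g_k\,x_n(t_\alpha)=\beta_\alpha\mu_\alpha(r_n)e^{-\lambda_ns_\alpha},
\]
because $x_n=1$ on $[0,\tau]$. Outside the intervals, $x_n$ is constant. Therefore $x_n(\Pi)=P(r_n,\lambda_n)$.

By Lemma \ref{scalar}, the map $z(0)\mapsto z(\Pi)$ is $M_0+Q$, where $Q$ is real and compact and $\|M_0\|<e^{\omega\Pi}$. Here the finitely many large diagonal entries have been moved into $Q$.

\emph{Step 2: removal of the compact part.} The input vanishes on $(0,\eta)$, so $y=\Psi_\eta z(0)$ there. On $(T+\eta,\Pi)$ apply the additional input $N(y|_{(0,\eta)})$, translated to that interval. This does not affect the measurements used in Step 1, and it adds $\Phi_\eta N\Psi_\eta$ to the period map.

By Lemma \ref{basic}(iv), some compact $N$ satisfies $\Phi_\eta N\Psi_\eta=-Q$. Approximate it in norm by a finite sum $\sum_i\psi_i\langle\vartheta_i,\cdot\rangle$ with bounded real functions $\psi_i,\vartheta_i$. The resulting period map $M_1$ satisfies $\|M_1\|<e^{\omega\Pi}$.

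\emph{Step 3: the controller.} Regard $\vartheta_i$ as supported in $[0,\eta]$ and $\psi_i$ as supported in $[T+\eta,\Pi]$. Extend these functions and the $f_j$ periodically from $[0,\Pi)$. Let $[t]=t\bmod\Pi$, fix $\gamma>|\omega|$, and set
\begin{equation}\label{comp}
\begin{aligned}
\dot w_i(t)&=-\gamma w_i(t)+e^{\gamma[t]}\vartheta_i(t)^\top y(t),\\
u(t)&=\sum_jf_j(t+\tau-\ell_j)D_j\,y(t+\tau-\ell_j)\\
&\quad+\sum_i\psi_i(t+\tau)e^{\gamma[t]}\big(w_i(t)-e^{-\gamma\Pi}w_i(t-\Pi)\big).
\end{aligned}
\end{equation}
This is a finite controller with $q=(u,y,w)$.

If $\psi_i(t+\tau)\ne0$, then $[t]\ge\eta$, since $T\ge\tau$. For such $t\ge t_0+\Pi$, variation of constants gives
\[
e^{\gamma[t]}\big(w_i(t)-e^{-\gamma\Pi}w_i(t-\Pi)\big)=\int_{t-[t]}^{t-[t]+\eta}\vartheta_i^\top y .
\]
So on every period that starts at some $l\Pi\ge t_0+\Pi$, the plant receives exactly the input of Steps 1 and 2. Hence $z((l+1)\Pi)=M_1z(l\Pi)$.

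On that period, $\sup\|z\|$ and $\|y\|_{L^2}$ are at most $C\|z(l\Pi)\|$. The bounds for $w$ and $u$ follow from \eqref{comp} and $\gamma>|\omega|$. The initial interval, of length at most $2\Pi$, is covered by well-posedness.
\end{proof}

\begin{remark}\label{deadbeat}
If operators $N$ of infinite rank are allowed, Step 2 alone can make the period map zero. The limitation proved in the next section is therefore due to the finiteness of the controller. An output delay $\mu$ is covered by taking $z(t-\mu)$ as the state and $\tau+\mu$ as the input delay.
\end{remark}

\section{Lower bound for nonlinear controllers}\label{low}

Fix $T>0$ and a finite controller started at rest. After appending $\dot w$ to $q$, the closed loop on $(0,T)$ takes the form
\begin{equation}\label{loop}
q=g\big(t,E_y\Psi_Tz(0)+\mathcal Lq\big),\qquad z(T)=e^{AT}z(0)+\Phi_TS_\tau E_uq .
\end{equation}
Here $E_uq=u$, $E_yy=(y,0,\dots,0)$, and
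\[
\mathcal Lq=(\F S_\tau E_uq,\ Vq,\ S_{h_1}q,\dots,S_{h_J}q).
\]
Let $L$ be the Lipschitz constant of $g$. We use the norm $\|e^{-\rho t}\cdot\|_{L^2(0,T)}$. As $\rho\to\infty$, the norms of $\mathcal L$ and of $\mathcal L_n=e^{-\lambda_nt}\mathcal Le^{\lambda_nt}$ tend to zero, uniformly in $n$. Fix $\rho>1+2\sup|\sigma_n|$ so that all of them are at most $1/(2L)$. Then \eqref{loop} is a contraction, and $z(T)$ is a Lipschitz function of $z(0)$.

We first study the linear controllers $g(t,X)=a(t)X$, where $a$ is any real measurable matrix function with $|a|\le L$. Let $J_n(a)$ be the $n$th coordinate of $z(T)$ when $z(0)=\varphi_n$. Define
\[
e_n(\xi)=\Big|G(\rho+i\xi+\lambda_n)-\frac{r_n}{\rho+i\xi}\Big|+\frac1{|\rho+i\xi+\lambda_n|},\qquad\xi\in\R .
\]
These functions are uniformly bounded.

\begin{lemma}\label{linear}
There are a constant $K$ and finitely many terms $m_\alpha(r,\lambda)=\mu_\alpha(r)e^{-\lambda s_\alpha}$ of the type allowed in $\mathcal P_T$, all independent of $a$, with the following property. Each $a$ determines a real vector $\beta(a)$ with $|\beta(a)|\le K$ such that $P_a=1+\sum\beta_\alpha(a)m_\alpha$ satisfies
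\[
\sum_{n\in F}\big|J_n(a)-e^{\lambda_nT}P_a(r_n,\lambda_n)\big|^2\le K\sup_{\xi\in\R}\sum_{n\in F}e_n(\xi)^2
\]
for every finite set $F$ of indices. The map $a\mapsto\beta(a)$ is continuous for convergence in measure.
\end{lemma}

\begin{proof}
Write $q=e^{\lambda_nt}\tilde q$. Then
\begin{equation}\label{Jn}
\tilde q=a(E_yc_n+\mathcal L_n\tilde q),\qquad
J_n(a)=e^{\lambda_nT}\Big(1+e^{-\lambda_n\tau}b_n\int_0^TS_\tau E_u\tilde q\,dt\Big).
\end{equation}
We compare $\mathcal L_n$ with
\[
\mathcal L_n^0q=\big(r_ne^{-\lambda_n\tau}VS_\tau E_uq,\ 0,\ e^{-\lambda_nh_1}S_{h_1}q,\dots,e^{-\lambda_nh_J}S_{h_J}q\big).
\]
On the line $\operatorname{Re}s=\rho$, the transfer function of $\mathcal L_n-\mathcal L_n^0$ is bounded by $Ce_n(\xi)$.

Every nonzero component of $\mathcal L_n^0$ contains a shift. Hence the equation $q^0=a(E_yc_n+\mathcal L_n^0q^0)$ is solved by a finite iteration, which gives
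\[
q^0=\sum_l\theta_l(n)f_l .
\]
The number of terms is fixed. The factor $\theta_l(n)$ is the product of an entry of $c_n$, a monomial of some degree $k\ge0$ in $r_n$, and $e^{-\lambda_ns}$ for some $s\ge k\tau$. The real function $f_l$ vanishes on $(0,s)$ and does not depend on $n$. It is formed from entries of $a$ by products, shifts and integrations. So it is bounded uniformly in $a$ and depends continuously on $a$ in measure.

Insert $q^0$ for $\tilde q$ in the formula for $J_n(a)$. An entry of $b_n$ times an entry of $c_n$ is an entry of $r_n$. Each term therefore has degree $k+1$ and exponent $s+\tau\ge(k+1)\tau$, and it vanishes if $s+\tau>T$. This defines $P_a$.

Finally,
\[
\tilde q-q^0=(I-a\mathcal L_n)^{-1}a(\mathcal L_n-\mathcal L_n^0)q^0 .
\]
Extend the $f_l$ by zero and denote their Laplace transforms by $\hat f_l$. Plancherel's theorem gives
\[
\big|J_n(a)-e^{\lambda_nT}P_a(r_n,\lambda_n)\big|^2\le C\sum_l\int_\R e_n(\xi)^2|\hat f_l(\rho+i\xi)|^2\,d\xi .
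\]
Summing over $n\in F$ proves the estimate.
\end{proof}

A rough gain $a$ can transfer energy between distant modes, so an individual error in Lemma \ref{linear} need not be small. The next lemma makes the errors small on average, for all gains at once.

\begin{lemma}\label{select}
Let $\varepsilon>0$, and let $\mathcal N_1,\dots,\mathcal N_N$ be infinite sets of indices. There are distinct $n_i\in\mathcal N_i$ such that
\[
\sup_\xi\frac1N\sum_{i=1}^Ne_{n_i}(\xi)^2\le\varepsilon^2+\frac CN,
\]
where $C$ does not depend on $\varepsilon$, $N$ or the sets.
\end{lemma}

\begin{proof}
Let $W_n=\{\xi:e_n(\xi)>\varepsilon\}$. Lemma \ref{basic}(i) has two consequences. First, $e_n\to0$ locally uniformly, so $W_n$ misses any given bounded set when $n$ is large. Second, there is $R_0$ such that, whenever $\xi\in W_n$ and $|\xi|>R_0$, the number $\xi+\nu_n$ is within $R_0$ of $\{0\}\cup\{\nu_m:m\ge1\}$.

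If $|\nu_n-\nu_{n'}|>2R_0$, then $W_n\cap W_{n'}$ is bounded. Otherwise there would be arbitrarily large pairs of distinct frequencies at a bounded distance from each other, contrary to (H1).

Choose $n_i\in\mathcal N_i$ inductively. Take it so large that $|\nu_{n_i}-\nu_{n_j}|>2R_0$ for $j<i$, and that $W_{n_i}$ misses all $W_{n_j}\cap W_{n_{j'}}$ with $j<j'<i$. Then each $\xi$ lies in at most two of the sets $W_{n_i}$. Since the $e_n$ are uniformly bounded, the estimate follows.
\end{proof}

\begin{theorem}\label{lower}
Assume {\rm(H1)--(H2)} and let $\tau>0$. For every finite controller started at rest and all $T,R>0$,
\begin{equation}\label{sphere}
\sup_{\|z(0)\|=R}\|z(T)\|\ \ge\ d_TR\ \ge\ e^{\kappa_\tau T}R .
\end{equation}
Consequently $\omega^*(\tau)=\kappa_\tau$.
\end{theorem}

\begin{proof}
\emph{Step 1: smoothing.} Mollify $g$ in $X$ at scale $\varepsilon_0$. This keeps the Lipschitz constant and changes $g$ by at most $L\varepsilon_0$. By the contraction estimate, $z(T)$ changes by $O(\varepsilon_0)$, uniformly in $z(0)$. We may therefore assume that $g$ is $C^1$ in $X$. The condition $g(t,0)=0$ will not be used.

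The directional derivatives of $z(0)\mapsto z(T)$ are then given by the linear closed loop with gain $a(t)=\partial_Xg(t,X(t))$. Indeed, let $q'$ solve the linearized equation for a given direction. By dominated convergence, $q+hq'$ solves the perturbed equation up to $o(h)$ in $L^2$. By the contraction estimate, it differs from the perturbed solution by $o(h)$.

\emph{Step 2: choice of modes.} With the terms of Lemma \ref{linear}, form the bounded sequence of vectors
\[
x_n=e^{\lambda_nT}\big(1,(m_\alpha(r_n,\lambda_n))_\alpha\big).
\]
Let $\mathcal E$ be its compact set of cluster points as $\nu_n\to+\infty$. For real $\beta$, put $l_\beta(x)=x^0+\sum\beta_\alpha x^\alpha$. Conjugation symmetry and \eqref{kappa} give $\max_{\mathcal E}|l_\beta|\ge d_T$.

The function $(\beta,\mathfrak m)\mapsto\int|l_\beta|^2d\mathfrak m$ is convex in $\beta$ and linear in the probability measure $\mathfrak m$ on $\mathcal E$. By the minimax theorem, a single $\mathfrak m$ satisfies
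\[
\int|l_\beta|^2\,d\mathfrak m\ge d_T^2\qquad\text{for all }|\beta|\le K .
\]
Fix $\varepsilon>0$. Approximate the second moments of $\mathfrak m$ by those of $N\ge\varepsilon^{-2}$ equally weighted points of $\mathcal E$, with repetitions allowed. Let $\mathcal N_i$ consist of the indices with $\nu_n>0$ and $x_n$ sufficiently close to the $i$th point. Lemmas \ref{linear} and \ref{select} give a set $F$ of $N$ indices such that
\begin{equation}\label{two}
\frac1N\sum_{n\in F}|l_\beta(x_n)|^2\ge d_T^2-\varepsilon,\qquad
\frac1N\sum_{n\in F}|J_n(a)-l_{\beta(a)}(x_n)|^2\le C\varepsilon^2
\end{equation}
for all $|\beta|\le K$ and all $|a|\le L$.

\emph{Step 3: averaging.} For $\zeta\in\mathbb C^F$ take the real initial state
\[
z(0)=\sum_{n\in F}(\zeta_n\varphi_n+\bar\zeta_n\bar\varphi_n),\qquad\|z(0)\|^2=2|\zeta|^2 .
\]
Let $H_n(\zeta)$ be the $n$th coordinate of $z(T)$, and let $a_\zeta$ be the gain of Step 1 along this solution. The function $H_n$ is Lipschitz, and its Wirtinger derivative is $\partial H_n/\partial\zeta_n=J_n(a_\zeta)$.

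Let $\av_S$ and $\av_B$ be the averages over the sphere and the ball of radius $R_1=R/\sqrt2$ in $\mathbb C^F$. By the divergence theorem and symmetry,
\[
\av_S(H_n\bar\zeta_n)=\frac{R_1^2}N\av_BJ_n(a_\zeta),\qquad\av_S|\zeta_n|^2=\frac{R_1^2}N .
\]
The Cauchy--Schwarz inequality now yields
\[
\av_S\|z(T)\|^2\ge2\sum_{n\in F}\av_S|H_n|^2\ge\frac{R^2}N\sum_{n\in F}\big|\av_BJ_n(a_\zeta)\big|^2 .
\]
The vector $\beta^*=\av_B\beta(a_\zeta)$ satisfies $|\beta^*|\le K$, and $l_\beta$ is affine in $\beta$. So \eqref{two} and Minkowski's inequality give
\[
\Big(\frac1N\sum_{n\in F}|\av_BJ_n(a_\zeta)|^2\Big)^{1/2}\ge(d_T^2-\varepsilon)_+^{1/2}-C\varepsilon .
\]
Letting $\varepsilon\to0$ proves \eqref{sphere}. Letting $T\to\infty$ in \eqref{sphere} gives $\omega^*(\tau)\ge\kappa_\tau$. The reverse inequality is Theorem \ref{upper}.
\end{proof}

\begin{remark}
The proof uses only two properties of $V$. Its weighted norm tends to zero as $\rho\to\infty$, and its transfer function vanishes at infinity in vertical strips far enough to the right. Hence \eqref{sphere} remains true if the controller also contains finitely many distributed delays with integrable, compactly supported kernels.
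\end{remark}

\section{Capacity and Bohr density}\label{cap}

Let $\mathcal Q_T$ be the set of finite sums $p(\lambda)=1+\sum_k\beta_ke^{-\lambda s_k}$ with $\beta_k\in\mathbb C$ and exponents $0<s_k\le T$. For a sequence $\Sigma=(\lambda_n)$ in a vertical strip, define
\[
\kappa(\Sigma)=\inf_{T>0}\ \inf_{p\in\mathcal Q_T}\frac1T\log\limsup_{n\to\infty}|e^{\lambda_nT}p(\lambda_n)| .
\]
Since $e^{\lambda T}p(\lambda)$ is a monic exponential polynomial of degree $T$, the number $e^{\kappa(\Sigma)}$ is an analogue of logarithmic capacity. It does not involve the delay.

\begin{definition}
A set $\Omega\subset\R$ is \emph{Bohr dense} if, for every $d$ and all rationally independent $t_1,\dots,t_d>0$, the points $(e^{i\nu t_1},\dots,e^{i\nu t_d})$, $\nu\in\Omega$, are dense in the torus $\mathbb T^d$.
\end{definition}

This is the same as density in the Bohr compactification of $\R$. It is unaffected by removing finitely many points.

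\begin{lemma}\label{dense}
If $\Omega$ is Bohr dense, then $\sup_{\nu\in\Omega}|p(i\nu)|\ge1$ for every $T$ and every $p\in\mathcal Q_T$. If not, then $\sup_{\nu\in\Omega}|p(i\nu)|<1$ for some $T$ and some $p\in\mathcal Q_T$.
\end{lemma}

\begin{proof}
The exponents of $p$ generate a free abelian group, with a positive basis $t_1,\dots,t_d$. Thus $p(i\nu)$ is the value at $(e^{i\nu t_j})_j$ of a trigonometric polynomial on $\mathbb T^d$ with mean $1$. This proves the first claim.

Now suppose that, for some independent $t_j$, the closure $E$ of the image of $\Omega$ is not all of $\mathbb T^d$. There is a continuous real function with mean zero that equals $2$ on $E$. A suitable Fej\'er mean of it has mean zero and is at least $1$ on $E$. By independence, its value at $(e^{i\nu t_j})_j$ can be written as $\operatorname{Re}f(i\nu)$, where $f(\lambda)=\sum\beta_ke^{-\lambda s_k}$ and all $s_k>0$. For $p=1-\varepsilon f$ we get $|p(i\nu)|^2\le1-2\varepsilon+C\varepsilon^2$ on $\Omega$.
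\end{proof}

The next lemma explains why the length of the delay does not matter.

\begin{lemma}\label{gap}
Let $p\in\mathcal Q_T$ and $h>0$. There is an integer $m$ such that, for every $N\ge1$, some $p_N\in\mathcal Q_{(N+m)T}$ has all its exponents at least $h$ and satisfies $|p_N|\le CN^m|p|^N$ on each vertical strip. The constant $C$ does not depend on $N$.
\end{lemma}

\begin{proof}
Write $p=1-f$, and choose $m\ge1$ so that all exponents of $f^m$ are at least $h$. Put
\[
p_N=(1-f)^N\sum_{j=0}^{m-1}\binom{N+j-1}jf^j .
\]
The sum is a Taylor polynomial of $(1-f)^{-N}$. Hence $p_N-1$ is a polynomial in $f$ that is divisible by $f^m$ and has degree less than $N+m$. The bound holds because $f$ is bounded on strips.
\end{proof}

\begin{theorem}\label{bohr}
Assume {\rm(H1)--(H2)}, and suppose that $(r_n)$ has finitely many cluster points $\hat r_1,\dots,\hat r_I$. Split the spectrum into sequences $\Sigma_1,\dots,\Sigma_I$ with $r_n\to\hat r_j$ along $\Sigma_j$. Then
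\begin{equation}\label{formula}
\omega^*(\tau)=\max_j\kappa(\Sigma_j)\qquad\text{for every }\tau>0 .
\end{equation}
If also $\sigma_n\to\sigma$, then $\omega^*(\tau)\le\sigma$, with equality if and only if the frequencies of some $\Sigma_j$ are Bohr dense.

In particular, for $\sigma=0$, finite controllers can stabilize the plant exponentially under every positive delay or under none. The first case occurs exactly when no $\Sigma_j$ has Bohr dense frequencies.
\end{theorem}

\begin{proof}
If $P\in\mathcal P_T$, then $P(\hat r_j,\cdot)\in\mathcal Q_T$. Hence $\kappa_\tau\ge\kappa(\Sigma_j)$ for each $j$.

Conversely, let $\omega>\max_j\kappa(\Sigma_j)$. For each $j$, take $T_j$ and an element of $\mathcal Q_{T_j}$ that gives a value below $\omega$ in the definition of $\kappa(\Sigma_j)$. Apply Lemma \ref{gap} to it with $h=I\tau$ and $N=\lfloor T/T_j\rfloor-m$. For all large $T$ this gives $p_j\in\mathcal Q_T$, with exponents at least $I\tau$, such that
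\[
\limsup_{\Sigma_j}|e^{\lambda_nT}p_j(\lambda_n)|<e^{\omega T}.
\]
The $\hat r_j$ are distinct, and they are nonzero by (H2). Choose a linear functional that separates $0,\hat r_1,\dots,\hat r_I$. Lagrange interpolation in this functional gives polynomials $L_j(r)$ of degree at most $I$ with $L_j(0)=0$, $L_j(\hat r_j)=1$, and $L_j(\hat r_i)=0$ for $i\ne j$. Then
\[
P(r,\lambda)=1+\sum_jL_j(r)\big(p_j(\lambda)-1\big)
\]
belongs to $\mathcal P_T$ and satisfies $P(\hat r_j,\cdot)=p_j$. So $\kappa_\tau\le\omega$, and Theorem \ref{lower} gives \eqref{formula}.

If $\sigma_n\to\sigma$, then $p(\lambda_n)-p(\sigma+i\nu_n)\to0$. Also $p\mapsto p(\sigma+\cdot)$ is a bijection of $\mathcal Q_T$. Apply Lemma \ref{dense} to the tails of $\Sigma_j$, and note that $p=1$ gives $\kappa(\Sigma_j)\le\sigma$. We obtain $\kappa(\Sigma_j)=\sigma$ in the Bohr dense case and $\kappa(\Sigma_j)<\sigma$ otherwise.
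\end{proof}

\begin{corollary}\label{poly}
Assume {\rm(H1)--(H2)}. Suppose that the spectrum consists of finitely many branches $iQ(n)+o(1)$, $n\to\infty$, with real polynomials $Q$, and that the residues converge along each branch. Let $\tau>0$.

(i) If for each branch the nonconstant coefficients of $Q$ are rational multiples of one number, then $\omega^*(\tau)=-\infty$.

(ii) Otherwise $\omega^*(\tau)=0$, and every finite controller started at rest satisfies $\sup_{\|z(0)\|=R}\|z(T)\|\ge R$ for all $T,R>0$.
\end{corollary}

\begin{proof}
In case (i), each branch has an $h>0$ with $h(Q(n)-Q(0))\in2\pi\mathbb Z$ for all $n$. Then $1-e^{ihQ(0)}e^{-\lambda h}$ tends to zero along that branch. The product of these factors tends to zero along the whole spectrum, so every $\kappa(\Sigma_j)$ is $-\infty$.

In case (ii), there is a branch on which $tQ/2\pi$ has an irrational nonconstant coefficient for every $t\ne0$. Weyl's theorem \cite{Weyl} gives $N^{-1}\sum_{n\le N}e^{itQ(n)}\to0$ for all $t\ne0$. By Weyl's criterion, the frequencies of this branch are equidistributed on each torus in the definition of Bohr density. Now apply Theorems \ref{bohr} and \ref{lower}.
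\end{proof}

\section{Static compensator for conservative systems}\label{stat}

In this section (H1)--(H2) are not assumed, and $U=Y$ is any real Hilbert space.

\begin{theorem}\label{static}
Let $A$ be skew-adjoint on a real Hilbert space, and let $(A,B,B^*)$ be regular and exactly observable. Suppose that $\Omega=\{\nu\in\R:i\nu\in\sigma(A)\}$ is not Bohr dense. Then for every $\tau>0$ there are finitely many real $\beta_k$ and $s_k\ge\tau$ such that
\begin{equation}\label{staticlaw}
u(t)=\varepsilon\sum_k\beta_k\,y(t+\tau-s_k)
\end{equation}
stabilizes \eqref{plant}, with $C=B^*$, exponentially for all sufficiently small $\varepsilon>0$.
\end{theorem}

\begin{proof}
Choose $T_0$ and $K_1,K_2>0$ with $K_1\|z\|^2\le\|\Psi_{T_0}z\|^2\le K_2\|z\|^2$. Lemmas \ref{dense} and \ref{gap} give $p=1+\sum\beta_ke^{-\lambda s_k}$ with $s_k\ge\tau$ and $\sup_\Omega|p(i\nu)|\le K_1/(2K_2)$. Since $\Omega=-\Omega$, the $\beta_k$ can be taken real. By the spectral theorem, $\|p(A)\|\le K_1/(2K_2)$.

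Put $H=\max s_k$ and $T=H+NT_0$. The closed-loop state is $(z(t),y_t)$, where $y_t$ is the restriction of $y$ to $(t-H,t)$. Write $z_0=z(0)$ and $E=\|z_0\|^2+\|y_0\|^2$. In $L^2(0,T)$,
\[
v=O_T(\varepsilon\sqrt E),\qquad y=\Psi_Tz_0+O_T(\varepsilon\sqrt E).
\]
Since $e^{-AT}z(T)=z_0+\Psi_T^*v$, it follows that
\[
\|z(T)\|^2=\|z_0\|^2+2\langle v,\Psi_Tz_0\rangle+O_T(\varepsilon^2E).
\]
On $(H,T)$ we have $v=\varepsilon\Psi_T(p(A)-I)z_0+O_T(\varepsilon^2\sqrt E)$. Since $e^{At}$ is unitary, the leading term contributes at most $-\varepsilon K_1\|z_0\|^2$ to $2\langle v,\Psi_Tz_0\rangle$ on each of the $N$ subintervals of length $T_0$. The leading contribution of $(0,H)$ is at most $C\varepsilon E$. Also
\[
\|y_T\|^2\le C\|z_0\|^2+O_T(\varepsilon^2E).
\]
Here $C>0$ can be chosen independently of $N$.

The quantity $\mathcal V(t)=\|z(t)\|^2+2C\varepsilon\|y_t\|^2$ therefore satisfies
\[
\mathcal V(T)-\mathcal V(0)\le-\varepsilon(NK_1-C-2C^2)\|z_0\|^2-C\varepsilon\|y_0\|^2+O_T(\varepsilon^2E).
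\]
Fix $N$ with $NK_1>C+2C^2$. For small $\varepsilon$ we get $\mathcal V(T)\le(1-c\varepsilon)\mathcal V(0)$ with $c>0$. The closed loop is time-invariant, so it is exponentially stable.
\end{proof}

\begin{remark}
The real zeros of a nonzero exponential sum $\sum a_ke^{i\nu t_k}$ are not Bohr dense, because a nonzero trigonometric polynomial cannot vanish on a dense subset of a torus. So Theorem \ref{static} applies to exactly observable collocated networks of uniform strings, whatever their lengths. It also applies to the benchmark of \cite{Feng} with the collocated velocity as output.
\end{remark}

\section{Application to beam, KdV and wave equations}\label{app}

\subsection{A beam with two spans}

Let $\ell\in\{1,2\}$, and consider
\begin{equation}\label{beam}
\left\{\begin{array}{l}
w_{tt}+w_{xxxx}=0,\qquad x\in(-\ell,0)\cup(0,1),\\[1mm]
w(-\ell,t)=w_{xx}(-\ell,t)=w(0,t)=0,\qquad w_x,\ w_{xx}\text{ continuous at }0,\\[1mm]
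w_x(1,t)=0,\qquad-w_{xxx}(1,t)=u(t-\tau),\qquad y(t)=w_t(1,t)
\end{array}\right.
\end{equation}
in the energy space. The beam is hinged at the left end, rests on a support at $0$, and is driven by a force at its sliding right end.

\begin{corollary}
Let $\tau>0$. For $\ell=1$, finite controllers stabilize \eqref{beam} at any prescribed rate. For $\ell=2$, no finite controller stabilizes it exponentially, even locally.
\end{corollary}

\begin{proof}
The eigenvalues are $\pm ik^2$, where $k>0$ and $\phi''''=k^4\phi$. The conditions at the two ends and $\phi(0)=0$ give
\[
\phi(x)=\begin{cases}
\alpha\big(\cos k(1-x)-\cos k\,\cosh k(1-x)/\cosh k\big),&x>0,\\
\beta\big(\sin k(x+\ell)-\sin k\ell\,\sinh k(x+\ell)/\sinh k\ell\big),&x<0 .
\end{cases}
\]
Continuity of $\phi''$ and $\phi'$ at $0$ means that
\begin{equation}\label{match}
\alpha\,(\cos k,\ \sin k+\cos k\tanh k)=\beta\,(\sin k\ell,\ \cos k\ell-\sin k\ell\coth k\ell).
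\end{equation}
Neither vector vanishes. So the eigenvalues are simple, $\alpha\beta\ne0$, and $\phi(1)=\alpha(1-\cos k/\cosh k)\ne0$. The determinant of \eqref{match} is
\[
\cos(\ell+1)k-2\cos k\sin\ell k+O(e^{-2k}),
\]
with the same error bound for its derivative. The main term equals
\[
\cos2k-\sin2k\quad(\ell=1),\qquad\cos k\,(2\cos2k-2\sin2k-1)\quad(\ell=2).
\]
Its zeros are simple and form a $\pi$-periodic set. Hence the large roots form finitely many branches $k_n=n\pi+\theta+O(e^{-2n\pi})$, where $\theta$ runs over the zeros in $[0,\pi)$. This gives (H1), with $\delta_n=O(\log n/n)$.

Normalize $\phi$ in $L^2$. Then $b_n=c_n=\phi(1)/\sqrt2$ and $\alpha^2+\ell\beta^2\to2$. By \eqref{match}, $\beta^2/\alpha^2$ has a finite positive limit on each branch. Thus (H2) holds and the residues converge on each branch.

The frequencies are $\pm(\pi^2n^2+2\pi\theta n+\theta^2)+o(1)$. By Corollary \ref{poly}, it remains to decide whether every $\theta/\pi$ is rational. For $\ell=1$ we have $\theta\in\{\pi/8,5\pi/8\}$. For $\ell=2$, one branch satisfies $2\cos(2\theta+\pi/4)=1/\sqrt2$. This number is not an algebraic integer, so $\theta/\pi$ is irrational.
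\end{proof}

When $\tau=0$, both beams are exponentially stabilized by $u=-y$. Indeed, this feedback gives $\|z(T)\|^2=\|z(0)\|^2-2\|y\|^2$ and $(I+\F)y=\Psi_Tz(0)$, and Lemma \ref{basic}(iv) applies. When $\tau>0$, both are stabilized by the infinite-dimensional controller of Remark \ref{deadbeat}.

\subsection{The linear KdV equation}

On the circle $\R/L\mathbb Z$, consider
\[
w_t+w_x+w_{xxx}=u(t-\tau)\,\delta(x),\qquad y(t)=w(0,t),
\]
with state space $L^2$. Here
\[
\lambda_n=i\big((2\pi n/L)^3-2\pi n/L\big),\qquad b_n=c_n=L^{-1/2},\qquad n\in\mathbb Z .
\]
Assume that $(L/2\pi)^2\ne n^2+nm+m^2$ for all integers $n\ne m$. Then the eigenvalues are distinct, and (H1)--(H2) hold. Corollary \ref{poly} gives, for every $\tau>0$,
\[
\omega^*(\tau)=-\infty\ \text{ if }L^2/\pi^2\in\mathbb Q,\qquad\omega^*(\tau)=0\ \text{ if }L^2/\pi^2\notin\mathbb Q .
\]

\subsection{The wave equation on a closed manifold}

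Let $M$ be a compact connected smooth Riemannian manifold without boundary, with $\dim M\ge2$. For a smooth real function $b$, consider
\begin{equation}\label{waveeq}
w_{tt}-\Delta w+w=b(x)u(x,t-\tau),\qquad y=b\,w_t
\end{equation}
in the energy space. A \emph{decentralized linear controller}, started at rest, is a law $u(x,\cdot)=\mathcal K(x)y(x,\cdot)$, with $u=0$ for $t<0$. We require that, for each $T$, $\mathcal K(x)$ is a bounded causal linear operator on $L^2(0,T)$ that depends continuously on $x$ in operator norm. It may be time-varying and infinite-dimensional. The law \eqref{staticlaw} is an example.

\begin{theorem}\label{wave}
Let $\tau>0$.

(i) Suppose that $M$ has a geodesic that is not closed. Then, for every decentralized linear controller and every $T>0$, the map $(w,w_t)(0)\mapsto(w,w_t)(T)$ has norm at least $1$.

(ii) Suppose that all geodesics are closed and each of them meets $\{b\ne0\}$. Then a feedback \eqref{staticlaw} stabilizes \eqref{waveeq} exponentially.
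\end{theorem}

\begin{proof}
Put $\mathcal H=\sqrt{1-\Delta}$.

(ii) By Wadsley's theorem \cite{Besse}, the geodesics have a common period $T_0$. The eigenvalues of $\mathcal H$ then have the form $2\pi j/T_0+\mathrm{const}+o(1)$ with integers $j$ \cite{CdV,DG}. So the numbers $e^{i\nu T_0}$, $\nu\in\Omega$, have at most two cluster points, and $\Omega$ is not Bohr dense. The geometric control condition gives exact observability \cite{RT}, and $B$ is bounded. Theorem \ref{static} applies.

(i) Say that a bounded sequence $(f_k)$ in $L^2(M)$ \emph{concentrates} on a compact set $E\subset S^*M$ if $\|Qf_k\|\to0$ for every classical pseudodifferential operator $Q$ of order zero whose principal symbol vanishes near $E$. We use the same term for sequences in $L^2(t_0,t_1;L^2(M))$, with the norm of that space.

Multiplication by a smooth function preserves concentration. Sequences that concentrate on disjoint sets are asymptotically orthogonal. By Egorov's theorem \cite{Zworski}, $e^{is\mathcal H}$ transports the set $E$ by the geodesic flow for time $s$, with a suitable orientation.

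Let $\gamma:\R\to S^*M$ be a nonperiodic orbit of this flow, so that $\gamma$ is injective. Take unit wave packets $\psi_k$ that concentrate at $\gamma(0)$. Use the complex initial data $w=(i\mathcal H)^{-1}\psi_k$, $w_t=\psi_k$, whose squared energy norm is $2$. The closed loop is
\begin{equation}\label{waveloop}
y_k(t)=be^{it\mathcal H}\psi_k+b\int_0^t\cos((t-s)\mathcal H)\,bv_k(s)\,ds,\qquad v_k=S_\tau\mathcal Ky_k .
\end{equation}

Call a bounded sequence in $L^2(0,T;L^2(M))$ \emph{confined} if, for each $t\le T$, its restriction to $(0,t)$ concentrates on $E_t=\gamma([-t,t])$. The first term in \eqref{waveloop} is confined. Bounded causal operators that act on time alone preserve confinement, because they commute with $Q$. So does $\mathcal K$, which is a norm limit of finite sums $\sum\chi_j(x)\mathcal K(x_j)$ with smooth $\chi_j$.

The integral in \eqref{waveloop} preserves confinement too. Let $(f_k)$ be confined, let the symbol of $Q$ vanish near $E_t$, and fix $t'\le t$. Put
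\[
Q_s=e^{\mp i(t'-s)\mathcal H}Qe^{\pm i(t'-s)\mathcal H},\qquad0\le s\le t' .
\]
Its symbol vanishes near $E_s$. It is Lipschitz in $s$ in operator norm, since $[\mathcal H,Q]$ is bounded. Divide $(0,t')$ into short intervals, and on each replace $Q_s$ by its value at the right endpoint. This shows that $\int_0^{t'}\|Q_sf_k(s)\|\,ds\to0$. Dominated convergence in $t'$ proves the claim.

Because of $S_\tau$, \eqref{waveloop} is solved by a finite iteration. Hence $(\mathcal Ky_k)$ is confined. Let $(t_0,t_1)\subset(\tau,T)$ with $t_1-t_0<\tau$. On this interval, $bv_k$ concentrates on $E_{t_1-\tau}$, while $e^{it\mathcal H}\psi_k$ concentrates on the disjoint set $\gamma([t_0,t_1])$. Since $v_k=0$ on $(0,\tau)$, we obtain
\[
\int_0^T\langle bv_k(t),e^{it\mathcal H}\psi_k\rangle\,dt\to0 .
\]
The function $\zeta_k=e^{-it\mathcal H}(w_t+i\mathcal Hw)$ satisfies $\zeta_k(0)=2\psi_k$ and $\dot\zeta_k=e^{-it\mathcal H}bv_k$. Thus $\langle\zeta_k(T),\psi_k\rangle\to2$. As $\|\zeta_k\|^2\le2\|(w,w_t)\|^2$, the squared energy norm at time $T$ has lower limit at least $2$. A real operator on a Hilbert space has the same norm as its complexification, so (i) follows.
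\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{basic}]
(i) If $\lambda_n$ is nearest to $s$, then $|s-\lambda_m|\ge\frac12|\lambda_n-\lambda_m|$ for all $m$. This gives the estimate. Now let $s$ run through a sequence whose distance from the spectrum tends to infinity. After passing to a subsequence, the nearest index either tends to infinity or is constant. In the first case use $\delta_n\to0$, and in the second use dominated convergence.

(ii) By Schur's test, the block with $n,m>N$ has norm at most $C\sup_{n>N}\delta_n$. The rest of the matrix consists of finitely many rows and columns in $\ell^1$, so it has finite rank.

(iii) For $n\ne m$,
\[
\Big|\int_0^Te^{(\lambda_n+\bar\lambda_m)t}\,dt\Big|\le\frac C{1+|\nu_n-\nu_m|}\le\frac{C'}{|\lambda_n-\lambda_m|}.
\]
By (ii), the Gram matrix of the exponentials is bounded. This gives the inequality, and hence the admissibility of $C$ and, by duality, of $B$. By (i), $G$ is bounded on a right half-plane and tends to zero along the positive real axis. So the system is regular with zero feedthrough.

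(iv) The same estimate shows that $\Psi_T^*\Psi_T$ is the sum of a uniformly positive diagonal operator and a compact one. Hence $\Psi_T$ has closed range and a finite-dimensional kernel $N_T$, for every $T>0$.

The kernels decrease with $T$, so there are $0<T_1<T_2\le T$ with $N_{T_1}=N_{T_2}$. This space is invariant under $e^{At}$ for $0\le t\le T_2-T_1$, and hence for all $t\ge0$. If it were nonzero, it would contain an eigenvector of $A$, that is, some $\varphi_n$. This is impossible because $c_n\ne0$. Therefore $N_T=\{0\}$, and $\Psi_T$ is left invertible. The same argument for the dual system shows that $\Phi_T$ is right invertible.
\end{proof}

\end{document}
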